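# Convergence of the value iteration algorithm and the rolling horizon procedure for stochastic games: an expansion in iterated logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract:** In an aperiodic finite Markov decision process, the $n$-stage value $v_n$ differs from $ng^*$ by a convergent sequence. This fails for stochastic games and for infinite action sets. For finite games, Bewley and Kohlberg determined $v_n$ in 1976 up to an error $O(\log n)$. We describe it up to $o(1)$. For every model with $m$ states and a semialgebraic dynamic programming operator, $v_n$ is a finite combination of rational powers of $n$, $\log n$, $\log\log n,\dots$, plus a periodic sequence and a vanishing remainder. The logarithm is iterated at most $m-1$ times, and a finite game attains this bound. Schweitzer's aperiodicity transformation makes the periodic sequence constant. As a consequence, a Rolling Horizon procedure that adjusts its horizon to the rewards received is $\varepsilon$-optimal for the long-run average criterion, although every fixed horizon may fail.

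**Key-words:** Stochastic games, Markov decision problems, Value iteration, Rolling horizon, Nonexpansive maps.

## 1 Introduction

### 1.1 Statement of the problem: convergence without optimality equations

A system moves in discrete time on a set $S$ of $m$ states. In state $s$, a controller chooses $a\in A$ while an opponent chooses $b\in B$. The controller earns $r(s,a,b)\in[0,1]$, and the next state has law $p(\cdot|s,a,b)$. Both players observe the past. The sets $A,B$ are compact metric spaces, and $r,p$ are continuous. The model is a Markov decision process (MDP) if $B$ is a single point, and a *finite stochastic game* if $A$ and $B$ are finite.

The Value Iteration algorithm (**VI**) computes the value $v_n$ of the total reward over $n$ stages. The Rolling Horizon procedure (**RH**) plays, at every date, the first decision of such a finite-horizon problem.

For finite MDPs, Della Vecchia, Di Marco and Jean-Marie [8] say that **VI** converges when

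$$v_n-ng^*\longrightarrow h^*, \tag{1}$$

where $g^*$ is the optimal gain. They show that **RH** then converges too, and that removing periodicity secures both properties for any chain structure.

This theory rests on the average-reward optimality equations. With simultaneous moves or infinitely many actions, these equations may have no solution, and both conclusions can fail in aperiodic models. Two questions arise.

**Q1** What must be subtracted from $v_n$ to leave a convergent sequence? Is periodicity still the only obstacle?

**Q2** Can the first decisions of finite-horizon problems still be used to play almost optimally in the long run?

We answer both whenever the dynamic programming operator is semialgebraic, and so for all finite stochastic games.

- We prove that
$$v_n=P_0(n)+P_1(\log n)+P_2(\log\log n)+\dots+h_n+o(1).$$
There are at most $m$ functions $P_i$, each a finite sum of rational powers, and $(h_n)$ is periodic (Theorem 1). All $m$ functions may be needed (Theorem 2).
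- After the aperiodicity transformation, $(h_n)$ is constant (Theorem 3), and **RH** with a self-adjusting horizon is $\varepsilon$-optimal (Theorem 4).

Section 2 sets up the notion of convergence, and Section 3 proves the expansion. Section 4 treats **RH**, and Section 5 concludes. The games of Theorem 2 are in the Appendix.

### 1.2 Literature review

For finite MDPs, Schweitzer and Federgruen [17] proved that $v_n-ng^*$ is asymptotically periodic and characterized its convergence for all initial vectors. Kohlberg [11] showed that $v_n-ng^*$ is bounded for all piecewise affine nonexpansive operators, which covers finite turn-based games. Bounded orbits of sup-norm nonexpansive maps are asymptotically periodic, by work of Weller, Sine, Nussbaum, Martus and others [13, Chapter 4]. Akian and Gaubert [1] describe the periods in the convex case. The recent multichain rates of Lee and Ryu [12] and of Zurek and Chen [20] also concern models where $v_n-ng^*$ is bounded.

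For finite stochastic games, Bewley and Kohlberg proved that $v_n/n$ converges [3]. In [4] they obtained $v_n=P_0(n)+O(\log n)$, and a term of order $\log n$ can occur. This is the closest earlier result, and we know of no sharper general description of $v_n$. Bolte, Gaubert and Vigeral [6] extended the convergence of $v_n/n$ to definable operators. Some such hypothesis is needed, since $v_n/n$ may oscillate in games with compact action sets [19].

Several ingredients of the proofs are borrowed. Solving the recursion approximately in a field of Puiseux series is the idea of [4], and our Lemma 2 extends that result to set-valued operators. Nonlinear semigroups were applied to game operators by Vigeral [18]. The rule that adjusts the horizon, with its submartingale argument, adapts the rule by which Mertens and Neyman [14] adjust a discount factor.

The new steps are a passage to logarithmic time that can be repeated, a dimension count showing that the repetition stops, and the convergence of the remainder.

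## 2 The Value Iteration algorithm and its expansions

Let $E=\mathbb R^S$, with the sup norm. Define $T:E\to E$ by

$$(Tx)(s)=\max_{\mu}\ \min_{b\in B}\int_A\Big[r(s,a,b)+\sum_{j}p(j|s,a,b)\,x(j)\Big]\mu(da),$$

where $\mu$ ranges over the probability measures on $A$. This operator is monotone and commutes with the addition of constants. Hence it is *nonexpansive*: $\|Tx-Ty\|\le\|x-y\|$.

**Value iteration algorithm**

1. Start from $v_0=0$.
2. Given $v_n$, put $v_{n+1}=Tv_n$, and let $d_{n+1}(s)$ be a measure attaining the maximum in $(Tv_n)(s)$.

**Convergence concepts.** Put $\ell_0(t)=t$ and $\ell_{i+1}=\log\ell_i$. An *expansion of depth at most $k$* is a finite sum

$$\Phi(t)=\sum_{i=0}^kP_i(\ell_i(t)),\qquad P_i(t)=\sum_{\alpha\in\mathbb Q\cap(0,1]}c_{i,\alpha}\,t^\alpha,\qquad c_{i,\alpha}\in E .$$

A bounded expansion is zero. We say that **VI** *converges* if $v_n-\Phi(n)$ has a limit for some expansion $\Phi$, which is then unique. Property (1) is the case $\Phi(t)=tg^*$.

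**Remark 1.** Let $\varphi$ be a $C^1$ curve in $E$, defined for large $t$. Suppose that the coordinates of $\varphi'$ are bounded and eventually monotone, and that $\sum_n\|T\varphi(n)-\varphi(n)-\varphi'(n)\|<\infty$. Then

$$\sum_n\|T\varphi(n)-\varphi(n+1)\|<\infty. \tag{2}$$

By nonexpansiveness, $T^nx-\varphi(n)$ is then bounded for every $x$.

**Example 1.** Examples of this kind go back to Bather [2]. State $0$ is absorbing, with reward $0$. In state $1$, action $a\in[0,1]$ earns $(1+a)/2$ and leads to state $0$ with probability $a^2/4$. If $x(0)=0$ and $x(1)\ge1$, then

$$(Tx)(1)=x(1)+\frac12+\frac1{4x(1)} .$$

Remark 1 gives $v_n(1)=\frac n2+\frac12\log n+O(1)$, so (1) fails. Moreover, every $d_n$ chooses $a>0$ in state $1$. Thus **RH** has gain $0$ for every fixed horizon, whereas $a=0$ has gain $1/2$.

## 3 Convergence of the VI algorithm

### 3.1 Convergence conditions

**Condition 1.** *The operator $T$ is semialgebraic: its graph is a finite Boolean combination of sets defined by polynomial inequalities.*

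By the Tarski–Seidenberg theorem, this holds for every finite stochastic game. It also holds for MDPs and turn-based games with semialgebraic action sets, rewards and transitions. Further classes are given in [6].

**Condition 2.** *$T=(1-\tau)I+\tau T_0$ for some $\tau\in(0,1)$ and some nonexpansive $T_0$.*

This is an aperiodicity condition. It holds if $p(s|s,a,b)\ge1-\tau$ for all $s,a,b$. Neither condition restricts the chain structure.

### 3.2 Convergence results

**Theorem 1.** *Assume Condition 1. There are a unique expansion $\Phi$, of depth at most $m-1$, and an integer $\nu\ge1$ depending only on $m$, such that for every $x\in E$ the sequence*

$$T^nx-\Phi(n)$$

*converges along each residue class modulo $\nu$. If Condition 2 also holds, the whole sequence converges.*

Write $g^*=\lim v_n/n$ for the coefficient of $t$ in $P_0$. Since $\Phi(n+1)-\Phi(n)\to g^*$, we obtain the following.

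**Corollary 1.** *Under Condition 1, the sequences $v_{n+1}-v_n$ and $T^nx-v_n$ are asymptotically periodic. Under Conditions 1 and 2 they converge, and $v_{n+1}-v_n\to g^*$.*

The bound on the depth is sharp.

**Theorem 2.** *For each $m\ge2$, some finite stochastic game with $m$ states has a state $s$ and a constant $c$ such that*

$$v_n(s)=\frac n{2m}+2\sum_{i=1}^{m-2}\ell_i(n)+\ell_{m-1}(n)+c+o(1).$$

The rest of this section proves Theorem 1. We first construct a curve solving $\varphi'=T\varphi-\varphi$ up to an integrable error. We then study the bounded sequence $T^nx-\varphi(n)$.

### 3.3 Tools

**Germs.** Let $K$ be the field of germs at $+\infty$ of semialgebraic functions of $t$. It is real closed [5]. Each element is a Puiseux series in decreasing powers of some $t^{1/N}$, which can be differentiated term by term. We write $\deg$ for the leading exponent, with $\deg 0=-\infty$. The degree of a vector is the largest degree of its coordinates.

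Let $H\supset K$ consist of the germs $f(\ell_0,\dots,\ell_i)$, with $f$ semialgebraic and $i$ arbitrary. This is the real closure of the Hardy field $\mathbb R(\ell_0,\ell_1,\dots)$, and it is itself a Hardy field [15]. That is, it is closed under differentiation, and its elements are eventually monotone and of constant sign. In particular:

- a bounded element converges and has an integrable derivative;
- an integrable element tends to $0$ and is summable along every arithmetic progression.

Limits, bounds and integrability always refer to $t\to\infty$. By quantifier elimination, a first-order formula of ordered fields holds in $K$ or $H$ exactly when it holds in $\mathbb R$ for all large $t$.

**Generators.** Call $\Gamma\subset E\times E$ a *generator* (an m-dissipative operator) if, for every $\lambda>0$, each $z\in E$ equals $x-\lambda y$ for some $(x,y)\in\Gamma$, and

$$\|x-\bar x\|\le\|x-\bar x-\lambda(y-\bar y)\|\qquad\text{for all }(x,y),(\bar x,\bar y)\in\Gamma. \tag{3}$$

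The *resolvent* $J_\lambda:x-\lambda y\mapsto x$ is then a nonexpansive map on $E$. The set $\Gamma=\{(x,y):x=J_1(x-y)\}$ is closed. Its *domain* is its projection on the first factor. If $f$ is nonexpansive, the graph of $f-I$ is a generator, by the triangle inequality and Banach's fixed point theorem.

An *$H$-point* of $\Gamma$ is a pair $(x,y)\in H^{2m}$ lying in $\Gamma$ for all large $t$. We define $K$-points likewise. Two $H$-points satisfy

$$\|x-\bar x\|'\le\|x'-y\|+\|\bar x'-\bar y\|. \tag{4}$$

Indeed, put $u=x-\bar x$ and $w=y-\bar y$. By (3), $\|u(t)\|\le\|u(t)-hw(t)\|$, and this is at most $\|u(t-h)\|+h\|u'(t)-w(t)\|+o(h)$ as $h\downarrow0$.

Comparing with a constant point gives a first consequence: if $y-x'$ is bounded, then $x=O(t)$, so that $x'$ and $y$ are bounded.

**Known results.** We use three published theorems.

**(A)** [13, Chapter 4] There is an integer $\nu(m)$ with the following property. If $X\subset E$ is closed, $f:X\to X$ is nonexpansive and $x$ has a bounded orbit, then $f^{j\nu(m)}x$ converges as $j\to\infty$.

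**(B)** [9] If $f:E\to E$ has the form in Condition 2, its bounded orbits converge.

**(C)** [7] A generator defines a continuous semigroup $(U_\sigma)_{\sigma\ge0}$ of nonexpansive maps on the closure of its domain. For $a$ in that closure, $J_h^ja-U_{jh}a\to0$ as $h\downarrow0$, uniformly for bounded $jh$.

Finally, we need limits of generators. A family $(\Gamma_t)$ is *defined over $H$* if it is given by one semialgebraic formula with parameters in $H$. Its $H$-points are the germs $\gamma\in H^{2m}$ with $\gamma(t)\in\Gamma_t$.

**Lemma 1.** *Let $(\Gamma_t)$ be a family of generators defined over $H$ that has a bounded $H$-point. Let $\Gamma_\infty$ be the set of limits of its bounded $H$-points. Then $\Gamma_\infty$ is a generator, and its resolvents are the locally uniform limits of those of $\Gamma_t$. It contains every limit of points of $\Gamma_{t_j}$ with $t_j\to\infty$. If the parameters lie in $K$, it is semialgebraic.*

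*Proof.* Let $J^t_\lambda$ be the resolvent of $\Gamma_t$. The germ $J^t_\lambda z$ lies in $H^m$, and it is bounded by (3) and the hypothesis. So it has a limit $J_\lambda z$. Convergence is locally uniform in $z$ by nonexpansiveness.

Any limit $(x,y)$ of points of $\Gamma_{t_j}$ satisfies $x=J_1(x-y)$. Conversely, such a pair is the limit of the $H$-point $(J_1^tz,J_1^tz-z)$, where $z=x-y$. Both defining properties of a generator pass to the limit. With parameters in $K$, the map $J_1$ has a first-order definition over $\mathbb R$. □

### 3.4 Construction of the expansion

**Lemma 2.** *Every semialgebraic generator $\Gamma$ has a $K$-point $(x,y)$ with $y-x'=O(1/t)$.*

*Proof.* Let $G\subset K^{2m}$ be the set of pairs $(x,ty)$, where $(x,y)$ is a $K$-point of $\Gamma$. It is closed and semialgebraic over $K$. Define the *defect* of $(x,z)\in K^{2m}$ by

$$\rho(x,z)=z-tx'.$$

This map is $\mathbb R$-linear and acts on Puiseux series exponent by exponent. Suppose, for a contradiction, that all points of $G$ have defects of positive degree. Let $\alpha\ge0$ be the infimum of these degrees.

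*Step 1: no point of $G$ has a defect of degree at most $\alpha$.* Suppose $(x,z)$ does. Then $\alpha>0$. Put

$$u=J_{t/\alpha}(x-tx'/\alpha)-x .$$

Since $x=J_{t/\alpha}(x-z/\alpha)$, we have $\|u\|\le\|\rho(x,z)\|/\alpha$, so $\deg u\le\alpha$. By the definition of the resolvent, $(x+u,\,tx'+\alpha u)\in G$. Its defect is $\alpha u-tu'$, in which the term in $t^\alpha$ cancels. This contradicts the definition of $\alpha$.

*Step 2: nested balls.* Choose $\zeta_k=(x_k,z_k)\in G$ whose defects have degrees $\alpha_k$ decreasing strictly to $\alpha$. For $j\ge k$, integrating (4) gives $\deg(x_j-x_k)\le\alpha_k$. It follows that $\deg(z_j-z_k)\le\alpha_k$ too. The sets

$$B_k=\{\zeta\in K^{2m}:\deg(\zeta-\zeta_k)\le\alpha_k\}$$

therefore decrease. All points of $B_k$ have defects of degree at most $\alpha_k$.

Among the $K$-semialgebraic subsets of $G$ that meet every $B_k$, choose one, $X$, of least dimension $d$. If a finite union meets every $B_k$, so does one of its members. A single point cannot do so, by Step 1. Hence $d\ge1$.

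We may replace $X$ by one piece of any finite semialgebraic partition. By $C^3$ cell decomposition we may thus assume that:

- $X=f(U)$, where $U\subset K^d$ is open, $f$ is semialgebraic and $C^3$, and $\pi\circ f$ is the identity for a coordinate projection $\pi$;
- $|\partial_if_l|\le1$ on $U$ for all $i,l$;
- each $\partial_j^2\partial_if_l$ has constant sign on $U$.

For the second property, partition according to which $d\times d$ minor of a tangent basis is largest in absolute value, and use Cramer's rule.

*Step 3: $f$ is almost affine.* The set $\overline X\setminus X\subset G$ has dimension less than $d$, so it misses some $B_{k_0}$.

We claim that $\pi B_{k_0}\subset U$. Otherwise, follow a segment from a point of $\pi(X\cap B_{k_0})$ to a point of $\pi B_{k_0}\setminus U$, up to its first point outside $U$. The derivatives of $f$ are bounded, so $f$ has a limit there, and this limit lies in $B_{k_0}$. It also lies in $\overline X\setminus X$, a contradiction.

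Put $R=t^{\alpha_{k_0}}$. Each point of $\pi B_{k_0}$ is the centre of a segment of length $2R$ inside this set, in each coordinate direction. On such a segment $\partial_if_l$ is bounded by $1$ and is convex or concave. Hence $|\partial_j\partial_if_l|\le2/R$ on $\pi B_{k_0}$.

On $\pi B_{k_0+1}$, any two values of $Df$ therefore differ by a matrix of degree at most $\alpha_{k_0+1}-\alpha_{k_0}<0$. So there are a *real* matrix $L$ and a number $\eta>0$ with $\deg(Df-L)\le-\eta$ throughout $\pi B_{k_0+1}$.

Choose $k_1>k_0$ with $\alpha_{k_1}-\eta<\alpha$, and choose $a\in\pi(X\cap B_{k_1})$. By the mean value theorem over $K$,

$$\rho(f(a+w))=\rho_0+\rho(Lw)+O(t^\alpha)\qquad\text{whenever }\deg w\le\alpha_{k_1}, \tag{5}$$

where $\rho_0=\rho(f(a))$.

*Step 4: discarding exponents.* The exponents of $\rho_0$ lie in $\frac1N\mathbb Z$ for some $N$. Take $k\ge k_1$ such that $(\alpha,\alpha_k]$ contains no element of $\frac1N\mathbb Z$. Pick $f(a+w)\in X\cap B_k$. By (5), $\deg(\rho_0+\rho(Lw))\le\alpha_k$.

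Let $\bar w$ be the finite sum of those terms of $w$ whose exponents lie in $\frac1N\mathbb Z$ and exceed $\alpha$. All exponents of $\rho_0+\rho(L\bar w)$ lie in $\frac1N\mathbb Z$. Those exceeding $\alpha$ exceed $\alpha_k$ and have the same coefficients as in $\rho_0+\rho(Lw)$, so these coefficients vanish. By (5), the point $f(a+\bar w)\in G$ has a defect of degree at most $\alpha$. This contradicts Step 1. □

An error $O(1/t)$ is bounded when time is measured by $\log t$. This suggests the following construction. Given a semialgebraic generator $\Gamma$, fix $(x,y)$ as in Lemma 2 and put

$$\Gamma_t=\big\{\big(\xi-x(t),\ t(\eta-x'(t))\big):(\xi,\eta)\in\Gamma\big\}. \tag{6}$$

These sets are generators, with the bounded $K$-point $(0,t(y-x'))$. By Lemma 1 their limit is a semialgebraic generator, which we denote by $\Gamma^+$.

A *trajectory* of a generator is an $H$-point $(u,w)$ with $w-u'$ integrable.

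**Lemma 3.** *If $(u,w)$ is a trajectory of $\Gamma^+$, then $\Gamma$ has a trajectory with first component $x(t)+u(\log t)+o(1)$.*

*Proof.* Let $J^t_1$ and $J_1$ be the resolvents of $\Gamma_t$ and $\Gamma^+$. Consider the supremum of those $R\in[1,t]$ for which $\|J_1^tz-J_1z\|\le1/R$ whenever $\|z\|\le R$. It is semialgebraic in $t$ and tends to infinity. So it eventually exceeds $t^c$ for some $c>0$.

Put $z(t)=(u-w)(\log t)$, which is $O(\log t)$, and put $e=J_1^tz-J_1z$. Then $e\in H^m$ and $e=O(t^{-c})$. Since $J_1z=u(\log t)$, the pair $(u(\log t)+e,\ w(\log t)+e)$ lies in $\Gamma_t$. By (6),

$$\Big(x+u(\log t)+e,\ \ x'+\frac{w(\log t)+e}{t}\Big)$$

is an $H$-point of $\Gamma$. Its second component minus the derivative of its first is

$$\frac{(w-u')(\log t)}t+\frac et-e' ,$$

and each of these terms is integrable. □

The next lemma bounds the number of times the construction is needed. Let

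$$W(\Gamma)=\{\omega\in E\times E:\Gamma+\omega=\Gamma\}.$$

This is a semialgebraic group. It meets each line through $0$ in $\{0\}$ or in the whole line, so it is a linear subspace. By (3), the map $(\xi,\eta)\mapsto\xi-\eta$ is injective on it. Hence $\dim W(\Gamma)\le m$.

**Lemma 4.** *Either $\Gamma$ has a trajectory $(\xi+tg,\,g)$ with $\xi,g\in E$, or $\dim W(\Gamma^+)>\dim W(\Gamma)$.*

*Proof.* Write $W=W(\Gamma)$, $\gamma=(x,y)$ and $g=\lim x(t)/t=\lim y(t)$. Let $\Pi$ be the orthogonal projection onto $W^\perp$. Distances in this proof are Euclidean.

Suppose first that $\Pi\gamma$ is bounded. It lies in $\Gamma$, so it converges to some $\gamma_\infty\in\Gamma$. We have $\gamma(t)-\Pi\gamma(t)\in W$. Dividing by $t$ and taking limits gives $(g,0)\in W$. Taking limits in the second component alone shows that some point of $\gamma_\infty+W\subset\Gamma$ has the form $(\xi,g)$. Then $(\xi+tg,g)\in\Gamma$ for all $t$.

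Suppose now that $\Pi\gamma$ has degree $\beta\in(0,1]$. Put $D_t(\xi,\eta)=(\xi,t\eta)$ and $W_t=D_tW=W(\Gamma_t)$. Then

$$\Gamma_t=D_t(\Gamma-\gamma(t))+b(t),$$

where $b(t)=(0,t(y-x'))$ converges.

For $t\ge1$, the distance from $D_t(\gamma(t+h)-\gamma(t))$ to $W_t$ is at least the length of $\Pi\gamma(t+h)-\Pi\gamma(t)$. For $h=t^{1-\beta/2}$, this length tends to infinity. By continuity, the distance equals $1$ for some $h=h(t)\le t^{1-\beta/2}$. For this $h$, let $e_t$ be the component of $D_t(\gamma(t+h)-\gamma(t))$ orthogonal to $W_t$. It is a unit vector, and

$$\Gamma_t-b(t)-e_t=D_t\big(\Gamma-\gamma(t+h)\big)=D_{t/(t+h)}\big(\Gamma_{t+h}-b(t+h)\big). \tag{7}$$

Along some sequence $t_j\to\infty$, the spaces $W_t$ converge to a space $W_\infty$ of the same dimension, and $e_t$ converges to a unit vector $e\perp W_\infty$. Lemma 1 gives $W_\infty\subset W(\Gamma^+)$. Since $h/t\to0$, it also lets us pass to the limit in (7), which gives $\Gamma^+-e=\Gamma^+$. So $W(\Gamma^+)\supset W_\infty\oplus\mathbb Re$. □

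**Proposition 1.** *Under Condition 1, there are $\varphi\in H^m$ and an expansion $\Phi$ of depth at most $m-1$ such that $T\varphi-\varphi-\varphi'$ is integrable and $\varphi-\Phi$ converges.*

*Proof.* Let $\Gamma^{(0)}$ be the graph of $T-I$. Define $\Gamma^{(i+1)}=(\Gamma^{(i)})^+$, using a $K$-point $(x_i,y_i)$ from Lemma 2. Since $T$ commutes with the addition of constants, $(\mathbf 1,0)\in W(\Gamma^{(0)})$. The dimension of $W(\Gamma^{(i)})$ never exceeds $m$. So by Lemma 4, some $\Gamma^{(k)}$ with $k\le m-1$ has a trajectory $(\xi+tg,g)$.

Applying Lemma 3 $k$ times gives a trajectory of $\Gamma^{(0)}$ with first component

$$\varphi=x_0(\ell_0)+\dots+x_{k-1}(\ell_{k-1})+\xi+\ell_k\,g+o(1).$$

Each $x_i$ is a Puiseux series of degree at most $1$. Let $P_i$ be the sum of its terms with positive exponent, and let $P_k(t)=tg$. □

### 3.5 Convergence of the remainder

Take $\varphi$ from Proposition 1. Put $\nu=1$ if Condition 2 holds, and $\nu=\nu(m)$ otherwise. Fix $x\in E$, and let $n$ run through one residue class modulo $\nu$. Define

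$$u_n=T^nx-\varphi(n),\qquad F_t(u)=T^\nu(\varphi(t)+u)-T^\nu(\varphi(t)).$$

The maps $F_t$ are nonexpansive and fix $0$. By Remark 1, $(u_n)$ is bounded and

$$u_{n+\nu}=F_n(u_n)+e_n,\qquad\sum_n\|e_n\|<\infty. \tag{8}$$

Let $\Omega$ be the compact set of limit points of $(u_n)$. We must show that it is a single point. The difficulty is that $u_n$ may keep moving on many different time scales.

For a positive $\lambda\in H$, let $\Gamma^\lambda$ be the limit, given by Lemma 1, of the graphs of $\lambda(t)(F_t-I)$. It describes the motion over about $\lambda(t)$ steps. Its set of equilibria

$$Z^\lambda=\{a\in E:(a,0)\in\Gamma^\lambda\}$$

is closed, and $Z^\mu\subset Z^\lambda$ whenever $\lambda=O(\mu)$.

**Lemma 5.** *(a) $\Omega$ meets $Z^1$.*

*(b) Suppose that $\lambda\to\infty$, that $1/\lambda$ is not integrable, and that $\Omega$ meets the closure of the domain of $\Gamma^\lambda$. Then $\Omega$ meets $Z^\lambda$.*

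*Proof.* (a) The bounded germ $T(\varphi+u)-T\varphi$ has a limit $T_\infty u$. The map $T_\infty$ is nonexpansive, fixes $0$, and satisfies Condition 2 if $T$ does. By (2), $F_n\to T_\infty^\nu$. Thus $Z^1$ is the fixed point set of $T_\infty^\nu$, and $\Omega$ is invariant under this map. Its orbits converge by (A) or (B), so $\Omega$ contains a fixed point.

(b) Let $J_h$ and $U_\sigma$ be the resolvents and the semigroup of $\Gamma^\lambda$. Let $\omega\in\Omega$ lie in the closure of the domain.

*Step 1: $U_\sigma\omega\in\Omega$ for all $\sigma>0$.* We use an estimate of the type found in [7, 10]. Let $a$ be in the domain. There are a germ $a_0\in H^m$ tending to $a$ and a constant $M$ with $\lambda\|F_ta_0-a_0\|\le M$. Fix $k$ and put $h=\sigma/k$. Define $a_1,\dots,a_k\in H^m$ by

$$a_j-a_{j-1}=h\lambda\,(F_ta_j-a_j).$$

Then $a_j\to J_h^ja$ and $\|a_j-a_{j-1}\|\le hM$.

Take a large $n_0$ in the residue class, and put

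$$n_i=n_0+i\nu,\qquad q_i=1/\lambda(n_i),\qquad\sigma_i=\sum_{l<i}q_l,\qquad D_{i,j}=\|u_{n_i}-a_j(n_i)\| .$$

We have $q_i\le h$ and $\sigma_i\to\infty$. Put also

$$\eta_i=\|e_{n_i}\|+\max_{j\le k}\|a_j(n_{i+1})-a_j(n_i)\| .$$

The coordinates of the $a_j$ are bounded and eventually monotone, so $\sum_i\eta_i\to0$ as $n_0\to\infty$.

At $t=n_i$, the definition of $a_j$ gives, for any $u$,

$$(h+q_i)(F_tu-a_j)=h(F_tu-F_ta_j)+q_i(F_tu-a_{j-1}).$$

Taking $u=u_{n_i}$ and using (8), we get

$$(h+q_i)D_{i+1,j}\le hD_{i,j}+q_iD_{i+1,j-1}+3h\eta_i .$$

On the boundary, $D_{0,j}\le D_{0,0}+Mjh$ and $D_{i,0}\le D_{0,0}+M\sigma_i+\sum_{l<i}\eta_l$.

The numbers $Q_{i,j}=(\sigma_i-jh)^2+2h\sigma_i$ satisfy

$$hQ_{i,j}+q_iQ_{i+1,j-1}=(h+q_i)Q_{i+1,j}+hq_i(q_i-h)\le(h+q_i)Q_{i+1,j}.$$

By concavity of the square root and induction on $i+j$,

$$D_{i,j}\le D_{0,0}+3\sum_{l<i}\eta_l+M\sqrt{Q_{i,j}}.$$

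Take $j=k$ and the first $i$ with $\sigma_i\ge\sigma$. Let $n_0\to\infty$ along a subsequence for which $u_{n_0}\to\omega$. This gives

$$\operatorname{dist}(J_h^ka,\Omega)\le\|\omega-a\|+M\sqrt{2h\sigma}.$$

Letting $k\to\infty$ and then $a\to\omega$ proves Step 1.

*Step 2: $U_\sigma\omega$ converges to a point of $Z^\lambda$.* The orbit is bounded because $U_\sigma0=0$. By (A), applied to $U_{h/\nu(m)}$, the sequence $(U_{jh}\omega)_j$ converges for every $h>0$. Also $\sigma\mapsto U_\sigma\omega$ is uniformly continuous, by nonexpansiveness. So $U_\sigma\omega$ has a limit $z$. This limit lies in $\Omega$ and is fixed by the semigroup.

Put $c=J_1z$, $h=1/k$ and $z_j=J_h^jz$. Apply (3), with parameter $h/(1+h)$, to $(z_j,(z_j-z_{j-1})/h)$ and $(c,c-z)$:

$$(1+h)\|z_j-c\|\le\|z_{j-1}-c\|+h\|z_j-z\| .$$

Sum over $1\le j\le k$ and let $k\to\infty$. By (C), $\max_{j\le k}\|z_j-z\|\to0$, so we obtain $\|z-c\|\le0$. Thus $J_1z=z$, which means $z\in Z^\lambda$. □

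*Proof of Theorem 1.* The compact sets $\Omega\cap Z^\lambda$ are totally ordered by inclusion. Choose a point $\omega$ that belongs to all the nonempty ones. By Lemma 5(a), $\omega\in\Omega\cap Z^1$.

Let $R^t_\lambda$ be the resolvent of $F_t-I$. The point $R^t_\lambda\omega$ is continuous in the real parameter $\lambda\ge0$ and equals $\omega$ at $\lambda=0$. For real $\varepsilon>0$, let $\lambda_\varepsilon(t)$ be the least $\lambda\le t^2$ with $\|R^t_\lambda\omega-\omega\|=\varepsilon$, or $t^2$ if there is none. Then $\lambda_\varepsilon\in H$, and the germ $a_\varepsilon=R^t_{\lambda_\varepsilon}\omega\in H^m$ satisfies

$$\|a_\varepsilon-\omega\|\le\varepsilon,\qquad F_ta_\varepsilon-a_\varepsilon=\frac{a_\varepsilon-\omega}{\lambda_\varepsilon}. \tag{9}$$

We claim that $1/\lambda_\varepsilon$ is integrable for every $\varepsilon$. Suppose not. Since $\lambda_\varepsilon$ increases with $\varepsilon$, integrability then fails for all small $\varepsilon$. For these, $\lambda_\varepsilon<t^2$, so $\|a_\varepsilon-\omega\|=\varepsilon$.

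These germs $\lambda_\varepsilon$ have only finitely many orders of magnitude. To see this, note that $\lambda\mapsto\|R^t_\lambda\omega-\omega\|$ is a semialgebraic function over $H$. Hence there are polynomials $c_i$ over $H$, not all zero, such that

$$\sum_ic_i(\varepsilon)\,\lambda_\varepsilon^{\,i}=0$$

for all small $\varepsilon$. If $c_i\ne0$, let $\bar c_i$ be its coefficient of largest absolute value. As $t\to\infty$, $c_i/\bar c_i$ tends to a nonzero real polynomial. So $c_i(\varepsilon)$ has the order of $\bar c_i$ for all but finitely many $\varepsilon$. In a vanishing sum of nonzero elements of $H$, two terms have the same order. Thus $\lambda_\varepsilon$ has the order of one of the germs $|\bar c_i/\bar c_j|^{1/(j-i)}$.

We can therefore choose $\varepsilon_j\to0$ such that all $\lambda_{\varepsilon_j}$ have the order of $\lambda:=\lambda_{\varepsilon_1}$. By (9), each $\lim_ta_{\varepsilon_j}$ lies in the domain of $\Gamma^\lambda$. So $\omega$ lies in the closure of that domain.

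On the other hand, the resolvent $J_1$ of $\Gamma^\lambda$ sends $\omega$ to $\lim_ta_{\varepsilon_1}\ne\omega$, so $\omega\notin Z^\lambda$. Since $\omega\in Z^1$, this forces $\lambda\to\infty$. Lemma 5(b) now shows that $\Omega\cap Z^\lambda$ is nonempty. Then $\omega\in Z^\lambda$ by the choice of $\omega$. This contradiction proves the claim.

By the claim, (8) and (9), the positive increments of $\|u_n-a_\varepsilon(n)\|$ are summable. So this sequence converges. Its limit is at most $\varepsilon$, because $\omega\in\Omega$. Hence $\limsup\|u_n-\omega\|\le2\varepsilon$ for every $\varepsilon$, and $u_n\to\omega$.

Since $\varphi-\Phi$ converges, the convergence statements follow. Uniqueness holds because a bounded expansion is zero. □

**Remark 2.** Monotonicity of $T$ was not used, and commutation with constants only lowered the depth by one. Theorem 1 therefore holds, with depth at most $m$, for every semialgebraic map of $\mathbb R^m$ that is nonexpansive in the sup norm.

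## 4 A Rolling Horizon procedure with a self-adjusting horizon

### 4.1 Transformation and modified procedure

Schweitzer's transformation [16], used as a pre-processing step in [8], replaces $p(\cdot|s,a,b)$ by $(1-\tau)\delta_s+\tau p(\cdot|s,a,b)$. The values of the transformed model satisfy

$$v^\tau_0=0,\qquad v^\tau_{n+1}=(1-\tau)v^\tau_n+T(\tau v^\tau_n). \tag{10}$$

The transformation is known to preserve the gain. It also preserves the whole expansion, up to a change of scale.

**Theorem 3.** *Assume Condition 1, and let $\Phi$ be the expansion of the original model. For every $\tau\in(0,1)$, **VI** converges in the transformed model, and $v_n^\tau-\Phi(\tau n)/\tau$ has a limit.*

*Proof.* The sequence $\tau v^\tau_n$ is an orbit of $(1-\tau)I+\tau T$. This is the operator of the transformed model with rewards $\tau r$, and it satisfies Conditions 1 and 2. By Theorem 1, $\tau v_n^\tau-\Psi(n)$ converges for some expansion $\Psi$.

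Remark 1, applied to this operator and the curve $\varphi(\tau t)$, shows that $\Psi(n)-\Phi(\tau n)$ is bounded. Finally, $\Phi(\tau t)$ differs by a convergent function from the expansion $P_0(\tau t)+\sum_{i\ge1}P_i(\ell_i(t))$. That expansion must therefore be $\Psi$. □

Example 1 shows that a fixed horizon may still fail. The following procedure lengthens the horizon when rewards exceed the increments computed by **VI**, and shortens it when they fall clearly below. It is run on the original model.

**Self-adjusting Rolling Horizon procedure.** Fix $\tau$, a number $\varepsilon\in(0,1)$ and a level $z_0\ge3$. At time $t$, in state $s_t$:

1. Put $n_t=\lceil z_t\log^2z_t\rceil$, and solve the transformed problem with horizon $n_t+1$.
2. Play its first decision, that is, a maximizer in $T(\tau v^\tau_{n_t})(s_t)$. Observe the reward $r_t$.
3. With $\Delta_t=v^\tau_{n_t+1}(s_t)-v^\tau_{n_t}(s_t)$, put $z_{t+1}=\max\{z_0,\ z_t+r_t-\Delta_t+\varepsilon\}$.

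### 4.2 On the convergence of the procedure

The next result extends to our setting the principle of [8] that convergence of **VI** yields convergence of **RH**. By Theorem 3, its hypothesis holds for every $\tau<1$ under Condition 1.

**Theorem 4.** *Let $\tau\in(0,1]$, and suppose that **VI** converges in the transformed model, with $v^\tau_n/n\to g^*$. For every sufficiently large $z_0$ there is a constant $C$ such that, from any state $s$, against any strategy of the opponent, and for all $N\ge1$,*

$$\mathbb E\,\frac1N\sum_{t<N}r_t\ \ge\ g^*(s)-3\varepsilon-\frac CN,\qquad\mathbb E\,\liminf_{N\to\infty}\frac1N\sum_{t<N}r_t\ \ge\ g^*(s)-3\varepsilon .$$

*Proof.* Put $V_n=v_n^\tau/n$. By hypothesis,

$$V_n=\frac{\Psi(n)+h}{n}+o(1/n)$$

for an expansion $\Psi$ and a vector $h$. The derivative of $(\Psi(t)+h)/t$ is $O(t^{-1-c})$ for some $c>0$.

Since $r_t,\Delta_t\in[0,1]$, we have $|z_{t+1}-z_t|\le2$ and $n_{t+1}-n_t=O(\log^2n_t)$. Consequently, uniformly as $z_t\to\infty$,

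$$\|V_{n_{t+1}}-V_{n_t}\|=o(1/n_t),\qquad\frac1{\log z_t}-\frac1{\log z_{t+1}}=\frac{z_{t+1}-z_t}{n_t}+o(1/n_t). \tag{11}$$

The first estimate is where the precision $o(1)$ is used. A remainder known only to be bounded would give $O(1/n_t)$.

Let $\mathbb E_t$ denote expectation given the history up to $s_t$. By (10) and the choice of action,

$$\mathbb E_t\big[r_t+\tau v^\tau_{n_t}(s_{t+1})\big]\ge\tau v^\tau_{n_t}(s_t)+\Delta_t .$$

Put $Y_t=V_{n_t}(s_t)-1/(\tau\log z_t)$. Divide the last inequality by $\tau n_t$ and use (11). For large $z_0$ we obtain

$$\mathbb E_t[Y_{t+1}-Y_t]\ \ge\ \frac{\mathbb E_t[\Delta_t-r_t+z_{t+1}-z_t]-\varepsilon/2}{\tau n_t}\ \ge\ \frac{\varepsilon}{2\tau n_t}.$$

So $(Y_t)$ is a bounded submartingale, and $\mathbb E\sum_t1/n_t$ is bounded independently of the opponent. The number $N_0$ of dates with $z_t=z_0$ thus satisfies $\mathbb EN_0\le C$.

Both $V_n$ and $v^\tau_{n+1}-v^\tau_n$ tend to $g^*$. For large $z_0$ we therefore have $\Delta_t\ge Y_t-\varepsilon$ and $Y_0\ge g^*(s)-\varepsilon$. Step 3 of the procedure gives

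$$r_t\ge\Delta_t-\varepsilon+z_{t+1}-z_t-\mathbf 1_{\{z_{t+1}=z_0\}}.$$

Summing and using $z_N\ge z_0$, we get

$$\sum_{t<N}r_t\ge\sum_{t<N}Y_t-2\varepsilon N-N_0 .$$

The first assertion follows from $\mathbb EY_t\ge Y_0$. For the second, $N_0$ is almost surely finite, and $Y_t$ converges almost surely to a limit with mean at least $Y_0$. □

## 5 Conclusions

For semialgebraic models, periodicity remains the only obstacle to the convergence of **VI**, once $ng^*$ is replaced by an expansion in iterated logarithms. The number of states bounds the depth of this expansion, and the bound is attained. The aperiodicity transformation removes the obstacle without any chain analysis. The decisions computed by **VI** then suffice for $\varepsilon$-optimal long-run play.

The proof gives no rate for the remainder and no explicit value of $z_0$. Computing the expansion from the data of a finite game, and deriving a stopping rule from it, are left open.

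## Appendix

*Proof of Theorem 2.* For $i\ge1$ and $y_0,\dots,y_{i-1}\ge0$, let $M_i(y)$ be the following matrix, with rows and columns $0,\dots,i$. For $l<i$, row $l$ has $-y_l$ in column $l$ and $1$ in column $l+1$. Row $i$ has $1$ in column $0$. All other entries vanish. For instance,

$$M_2(y)=\begin{pmatrix}-y_0&1&0\\0&-y_1&1\\1&0&0\end{pmatrix}.$$

The system $M_ic=\mathbf 1$ has the positive solution $c_0=1$, $c_{l+1}=1+y_lc_l$. The transposed system has the positive solution $c'_{i-1}=1$, $c'_{l-1}=1+y_lc'_l$, $c'_i=1+y_0c'_0$. So both players have equalizing strategies, and the matrix game has value

$$G_i(y)=\frac1{c_0+\dots+c_i}=\frac{1+O(1/\min_ly_l)}{y_0\cdots y_{i-1}}\qquad\text{as }\min_ly_l\to\infty. \tag{12}$$

Let $S=\{0,\dots,m-1\}$ and $\theta=1/(2m)$. State $0$ is absorbing, with reward $0$. In state $j\ge1$, the controller receives $\theta$ and selects a row in each of $M_1,\dots,M_j$. The opponent selects a column in each. Chance then draws $M_i$ with probability $2\theta$ for each $i<j$, draws $M_j$ with probability $\theta$, and otherwise draws nothing.

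If the selected entry of the drawn matrix is $1$, the controller receives one more unit. If it is the entry $-y_l$, the state moves to $l$. In all other cases the state is unchanged. Expected rewards lie in $[0,1]$, and Conditions 1 and 2 hold.

The value of a sum of independent matrix games is the sum of their values. So, whenever $y_l=x(j)-x(l)\ge0$ for all $l<j$,

$$(Tx)(j)=x(j)+\theta\Big(1+2\sum_{i=1}^{j-1}G_i(y)+G_j(y)\Big).$$

Consider the curve with coordinates $\varphi_0=0$ and

$$\varphi_j=\theta t+2(\ell_1+\dots+\ell_{j-1})+\ell_j\qquad(j\ge1).$$

Along it, $y_0=\theta t+O(\ell_1)$, and $y_l=\ell_l+O(\ell_{l+1})$ for $1\le l<j$. Since $\ell_i'=1/(\ell_0\cdots\ell_{i-1})$, formula (12) gives

$$\theta G_i(y)=\ell_i'+O\big(\ell_i'\,\ell_i\,e^{-\ell_i}\big).$$

The function $\ell_i'\ell_ie^{-\ell_i}$ is integrable and eventually decreasing, hence summable. By Remark 1, $v_n-\varphi(n)$ is bounded. So $\varphi$ is the expansion of Theorem 1, and the difference converges. Take $s=m-1$. □

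**Example 2.** Fractional powers of logarithms occur too. Take $m=3$, but in state $2$ draw $M_1$ with probability $\theta$ instead of $2\theta$. Here $G_2(y)=1/\big((1+y_0)(1+y_1)+2\big)$. The same verification applies with $\varphi_2=\varphi_1+\sqrt{2\log t}-1$, and it gives

$$v_n(2)=\frac n6+\log n+\sqrt{2\log n}+c+o(1).$$
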